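# SPLITTING ALGORITHMS THAT CONVERGE ONLY WEAKLY IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the weak convergence of a splitting algorithm studied by Yuan cannot be improved to norm convergence in any infinite-dimensional $L^p$ space, $1<p<\infty$. Given $\varepsilon>0$, we construct a conditional expectation and an order-preserving sunny retraction, both nonexpansive in every rearrangement invariant space on $[0,1]$, together with a bounded starting point. From this point, no choice of convex relaxation parameters reduces the distance to the common fixed points by more than the fraction $\varepsilon$. If both parameter series diverge, the iterates converge weakly in $L^p$, but no subsequence converges in measure. We also prove that every weakly convergent sequence in $L^p[0,1]$ or $\ell_p$ has a subsequence which the algorithm follows within $\varepsilon$, for a suitable pair of sunny nonexpansive retractions of the whole space. Both results cover alternating retractions and the proximal point algorithm with bounded steps. An application to gradient flows and equilibrium problems is given.

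## 1. INTRODUCTION

All spaces in this paper are real. Let $B$ be a Banach space. We write $Fix(Q)$ for the fixed-point set of a mapping $Q:B\to B$, and $\rightharpoonup$ for weak convergence. The mapping $Q$ is called

(1) a retraction if $Q^2=Q$;

(2) sunny if $Q(Qx+t(x-Qx))=Qx$ for all $x\in B$ and $t\ge0$;

(3) nonexpansive if $\|Qx-Qy\|\le\|x-y\|$ for all $x,y\in B$.

If $Q$ has all three properties, then $M=Q^{-1}-I$ is m-accretive and $(I+\lambda M)^{-1}=Q$ for every $\lambda>0$.

By an *r.i. space* we mean a rearrangement invariant Banach function space on $[0,1]$ with $\|1\|=1$; see [1]. A linear operator on $L^1$ of a probability space is *doubly stochastic* if it is positive, fixes the constants and preserves integrals. We call a mapping $F$ on $L^1$ *Markov* if $F0=0$ and, for all $x,y$, there is a doubly stochastic operator $U$ with $Fx-Fy=U(x-y)$. Such a mapping preserves order and integrals, commutes with the addition of constants, and is nonexpansive in every r.i. space.

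Let $T$ be a strict pseudocontraction, $S$ an inverse-strongly accretive operator and $M$ an m-accretive operator. To find a point of $Fix(T)\cap(S+M)^{-1}(0)$, Yuan [2] studied an algorithm which, on the whole space, reads
$$x_{n+1}=(1-\alpha_n)(I+\lambda_nM)^{-1}(x_n-\lambda_nSx_n)+\alpha_n\big((1-\beta_n)x_n+\beta_nTx_n\big).\tag{1.1}$$
He obtained weak convergence in uniformly convex and 2-uniformly smooth spaces, such as $L^p$ with $2\le p<\infty$. We ask whether more is true in these spaces.

Let $P$ and $Q$ be sunny nonexpansive retractions of $B$. Taking $S=0$, $T=P$ and $M=Q^{-1}-I$ in (1.1) gives
$$x_{n+1}=(1-a_n-b_n)x_n+a_nPx_n+b_nQx_n,\qquad a_n,b_n\ge0,\quad a_n+b_n\le1.\tag{1.2}$$
This includes the methods of alternating and averaged retractions. Taking $S=0$, $T=I$ and $M=A:=I-PQP$ gives the relaxed proximal point algorithm
$$x_{n+1}=(1-b_n)x_n+b_n(I+\lambda_nA)^{-1}x_n,\qquad 0\le b_n\le1,\quad 0<\lambda_n\le1.\tag{1.3}$$
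Any other upper bound on $\lambda_n$ is reached by rescaling $A$. We call the parameters *nondegenerate* if $\sum a_n=\sum b_n=\infty$ in (1.2), or $\sum b_n\lambda_n=\infty$ in (1.3).

In Hilbert space, norm convergence can fail for the Mann iteration (Genel and Lindenstrauss [3]), gradient flows (Baillon [4]), the proximal point algorithm (Güler [5]), alternating projections (Hundal [6]) and averaged projections [7]. Bauschke and Tung [8] recently showed this for the Cesàro means of alternating projections. These examples do not settle the question in $L^p$, $p\ne2$, where retractions are scarce and no isometric copy of $\ell_2$ is the range of a norm-one projection. Krengel and Lin [9] found order-preserving nonexpansive mappings in $L^1$ whose ergodic averages do not converge strongly. For retractions there are positive results. Alternating norm-one linear projections converge strongly in uniformly convex spaces [10], and alternating conditional expectations of an $L^2$ function converge almost everywhere [11]. We know of no earlier example of Hundal's type in $L^p$ for $p\neq2$, and of none with Markov projections even for $p=2$.

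Theorem 3.1 gives one pair of Markov retractions for which convergence in norm to a solution fails in all r.i. spaces and for all parameters at once. Yuan recalls Alspach's fixed-point-free mapping [12] as an example of what can happen without uniform convexity. Our example shows that (1.1) can follow an orbit of that very mapping, even in $L^2$. Theorem 3.2 is a converse to the weak convergence theorem in $L^p[0,1]$ and $\ell_p$, $1<p<\infty$: up to a subsequence and a prescribed error, every weakly convergent sequence occurs along an orbit.

The main construction is a counterflow heat exchanger in which each contact is a one-sided inequality that remains satisfied after it has been used. Komisarski [13] used heat exchange to make products of a sequence of linear conditional expectations diverge. One-sidedness is what allows us to encode the whole process in two fixed retractions. We also use Pierra's product space [14], and the ideas of slow rotation and separated time scales from [3, 4, 6].

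Section 2 contains the tools and the two basic constructions. Section 3 contains the main theorems and an application.

## 2. PRELIMINARIES

We begin with five known facts. The normalized duality mapping is denoted by $J$.

**Lemma 2.1** ([15]). *Let $1<p<\infty$ and $q=\max\{p,2\}$. There is $c>0$ such that*
$$2\|(u+v)/2\|^q\le\|u\|^q+\|v\|^q-c\|u-v\|^q,\qquad u,v\in L^p(\mu).$$

If $Q$ is a sunny nonexpansive retraction and $z\in Fix(Q)$, then $\|Qx-z\|\le\|(x+Qx)/2-z\|$. Lemma 2.1 therefore gives
$$\|Qx-z\|^q+c\|x-Qx\|^q\le\|x-z\|^q.\tag{2.1}$$

**Lemma 2.2** ([16]). *Let $B$ be uniformly convex with a Fréchet differentiable norm, let $G_n:B\to B$ be nonexpansive, and let $x_{n+1}=G_nx_n$. Then $\lim\langle x_n,J(z-z')\rangle$ exists for any common fixed points $z,z'$ of the $G_n$. In particular, at most one weak cluster point of $\{x_n\}$ is a common fixed point.*

**Lemma 2.3** ([1]). *If $B$ is an r.i. space, then $\|x\|_1\le\|x\|_B\le\|x\|_\infty$, and every doubly stochastic operator has norm one on $B$.*

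**Lemma 2.4** (subsequence splitting, [17, Section 5.2]). *Every bounded sequence in $L^p[0,1]$, $1\le p<\infty$, has a subsequence $\{f_k\}$ for which there are pairwise disjoint sets $E_k$ such that the functions $|f_k|^p1_{[0,1]\setminus E_k}$ are uniformly integrable.*

**Lemma 2.5** ([18, Section 17]). *A nonzero closed subspace of $L^p(\mu)$, $1<p<\infty$, is the range of a norm-one linear projection if and only if it is linearly isometric to an $L^p$ space.*

We will use the following observation. If $\Pi$ is a norm-one linear projection of $B$ onto $Y$, and $Q$ is a sunny nonexpansive retraction of $Y$, then $Q\Pi$ is a sunny nonexpansive retraction of $B$ with the same range as $Q$.

Our parameters are more general than those in [2], so we prove the weak convergence that we need.

**Lemma 2.6.** *Let $P,Q$ be sunny nonexpansive retractions of $L^p(\mu)$, $1<p<\infty$, with a common fixed point. For nondegenerate parameters, every sequence generated by (1.2) or (1.3) converges weakly to a common fixed point, and $\|x_{n+1}-x_n\|\to0$.*

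*Proof.* Fix a common fixed point $z$. Each step is nonexpansive and fixes $z$, so $\{x_n\}$ is bounded. Let $u_n$ and $v_n$ be the distances from $x_n$ to the closed convex sets $Fix(P)$ and $Fix(Q)$. By Lemma 2.2, weak convergence follows once $u_n,v_n\to0$.

Consider (1.2). We have $u_n\le\|x_n-Px_n\|\le2u_n$, and likewise for $v_n$. By (2.1) and convexity,
$$\sum(a_nu_n^q+b_nv_n^q)<\infty.\tag{2.2}$$
Hence $\|x_{n+1}-x_n\|\le2(a_nu_n+b_nv_n)\to0$. Convexity of the distance functions gives
$$u_{n+1}\le(1-a_n)u_n+2b_nv_n,\qquad v_{n+1}\le(1-b_n)v_n+2a_nu_n.$$
Put $\phi_n=\min\{2u_n+v_n,u_n+2v_n\}$. If $v_n\ge u_n$, then $\phi_n\le3v_n$ and $\phi_{n+1}\le\phi_n+3b_nv_n$. The other case is symmetric. Thus $\phi_{n+1}^q-\phi_n^q$ is at most a constant multiple of the $n$th term of (2.2), and $\{\phi_n\}$ converges.

Suppose its limit is positive. Then $\max\{u_n,v_n\}\ge2\delta$ for some $\delta>0$ and all large $n$. Let $\psi_n$ be the truncation of $v_n-u_n$ to $[-\delta,\delta]$. For large $n$, the inequality $\psi_{n+1}\ne\psi_n$ forces $|v_n-u_n|\le3\delta/2$, and hence $u_n,v_n\ge\delta/2$. Since $|\psi_{n+1}-\psi_n|\le4(a_nu_n+b_nv_n)$, it follows from (2.2) that $\{\psi_n\}$ converges. By symmetry we may assume that its limit is nonnegative. Then eventually $v_n\ge\delta$, so $\sum b_n<\infty$. This contradiction proves $u_n,v_n\to0$.

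Consider (1.3), and put $F=PQP$. Three applications of (2.1) give
$$c\big(\|x-Px\|^q+\|Px-QPx\|^q+\|QPx-Fx\|^q\big)\le\|x-z\|^q-\|Fx-z\|^q.\tag{2.3}$$
The left side is at least $c'\|Ax\|^q$, where $c'=3^{1-q}c$. If $y=(I+\lambda A)^{-1}x$, then $(1+\lambda)y=x+\lambda Fy$. By convexity,
$$\|y-z\|^q\le\|x-z\|^q-c'\lambda\|Ay\|^q.$$
Since $A$ is accretive and 2-Lipschitz, $\|Ay\|\le\|Ax\|\le3\|Ay\|$ for $\lambda\le1$. Consequently,
$$\sum b_n\lambda_n\|Ax_n\|^q<\infty,\qquad \|x_{n+1}-x_n\|\le b_n\lambda_n\|Ax_n\|,$$
and $\|Ax_{n+1}\|\le(1+2b_n\lambda_n)\|Ax_n\|$. It follows that $\|Ax_n\|^q$ converges, and its limit must be zero. Now (2.3) gives $u_n,v_n\to0$. $\square$

A *chain* in a Banach space $X$ consists of sunny nonexpansive retractions $R_e$ of $X$ onto closed convex sets $K_e\ni0$, $e\ge1$, and points $z_0,z_1,\dots$ such that
$$z_e=R_ez_{e-1},\qquad z_{e'}\in K_e\quad\text{for all }e'\ge e.\tag{2.4}$$

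Let $1\le p<\infty$, and let $w_0,w_1,\dots$ be positive weights with sum one. Let $Y$ be the space of sequences $y=(y_e)_{e\ge0}$ in $X$ with $\|y\|^p=\sum w_e\|y_e\|^p<\infty$. Identify $X$ with the constant sequences, put $R_0=I$, and define
$$Py=\sum_{e\ge0}w_ey_e,\qquad Qy=(R_ey_e)_{e\ge0}.\tag{2.5}$$
These are sunny nonexpansive retractions of $Y$, and $Fix(P)\cap Fix(Q)=\bigcap K_e$.

We attach a clock $\tau_n$ to the parameters. For (1.3), put $\tau_n=\sum_{i<n}b_i\lambda_i$. For (1.2), put
$$\eta_0=1,\qquad\eta_{n+1}=(1-a_n-b_n)\eta_n+a_n,\qquad\tau_n=\sum_{i<n}b_i\eta_i.$$
Then $0\le\eta_n\le1$, and in both cases $0\le\tau_{n+1}-\tau_n\le1$. Nondegenerate parameters give $\tau_n\to\infty$. To see this for (1.2), note that $\eta_{n+1}-\eta_n=a_n(1-\eta_n)-b_n\eta_n$. If $\{\tau_n\}$ is bounded, then $\sum a_n(1-\eta_n)<\infty$ and $\{\eta_n\}$ converges. Hence one of $\sum a_n$ and $\sum b_n$ is finite.

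**Lemma 2.7.** *Let $1\le p<\infty$ and $0<\varepsilon<1$. There are weights with $(1-w_0)^{1/p}\le\varepsilon/4$, and numbers $t_e$ with $t_0=0$ and $t_e/(e+1)>t_{e-1}+1$, having the following property. For every chain with $\|z_0\|\le1$, every sequence generated by (1.2) or (1.3) from $x_0=z_0$ with the retractions (2.5) satisfies*

(a) *$\|x_n-z_e\|\le\varepsilon$ whenever $e\geq1$ and $t_e/(e+1)\le\tau_n<t_e$;*

(b) *$\|x_n-y\|\ge\lim_e\|z_e-y\|-\varepsilon$ for all $n$ and all $y\in\bigcap K_e$.*

*In particular, for nondegenerate parameters the sequence passes within $\varepsilon$ of $z_1,z_2,\dots$, in this order.*

*Proof.* Step 1. Choice of the weights.

Put $\varepsilon_e=2^{-e-3}\varepsilon$ and $W_e=\sum_{e'>e}w_{e'}$. Choose $w_1,t_1,w_2,t_2,\dots$ successively so that $W_0^{1/p}\le\varepsilon/4$ and
$$\exp\Big(-\frac{w_e}{2p}\Big(\frac{t_e}{e+1}-t_{e-1}-1\Big)\Big)\le\varepsilon_e,\qquad(t_e+1)W_e^{1/p}\le\varepsilon_e.\tag{2.6}$$
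This is possible if we also require $w_{e+1}\le w_e/2$ for $e\ge1$, since then $W_e\le2w_{e+1}$. Set $w_0=1-W_0$.

Step 2. Removal of the later retractions.

Define $Q_e$ like $Q$, but with $R_{e'}$ replaced by $I$ for $e'>e$. Let $G_n^e$ be the $n$th step of the algorithm with $Q_e$ in place of $Q$. It is nonexpansive. We claim that
$$\|x_{n+1}-G_n^ex_n\|\le2W_e^{1/p}(\tau_{n+1}-\tau_n).\tag{2.7}$$

For (1.2), every component $x_{n,e'}$ of $x_n$ has norm at most one, by induction. Since $K_{e'}$ is convex and contains zero,
$$\operatorname{dist}(x_{n+1,e'},K_{e'})\le(1-a_n-b_n)\operatorname{dist}(x_{n,e'},K_{e'})+a_n.$$
Hence $\operatorname{dist}(x_{n,e'},K_{e'})\le\eta_n$, and $\|x_{n,e'}-R_{e'}x_{n,e'}\|\le2\eta_n$. This gives (2.7).

For (1.3), put $A_e=I-PQ_eP$ and $y=(I+\lambda_nA)^{-1}x_n$. Then $\|Py\|\le1$, so $\|Ay-A_ey\|\le2W_e^{1/p}$. Now (2.7) follows from
$$y=(I+\lambda_nA_e)^{-1}\big(x_n+\lambda_n(A_ey-Ay)\big).$$

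Step 3. Motion along one segment.

Fix $N$, and let $v_N=z_{e-1}$ and $v_{n+1}=G_n^ev_n$ for $n\ge N$. Put $\Delta=z_{e-1}-z_e$ and $w=w_e$. By (2.4), the segment $[z_{e-1},z_e]$ is fixed pointwise by $R_{e'}$ for $e'<e$. Since $R_e$ is sunny, it maps this segment to $z_e$.

For (1.2), it follows that the $e$th component of $v_n$ is $z_e+s_n\Delta$ and all other components are $z_e+\rho_n\Delta$, where $s_n,\rho_n\in[0,1]$. With $\omega_n=ws_n+(1-w)\rho_n$, we have
$$s_{n+1}=(1-a_n-b_n)s_n+a_n\omega_n,\qquad\omega_{n+1}=\omega_n-wb_ns_n.$$
Since $s_N=\omega_N=1$ and $\{\omega_n\}$ is nonincreasing, induction gives $s_n\ge\eta_n\omega_n$. Thus $\omega_{n+1}\le(1-wb_n\eta_n)\omega_n$.

For (1.3), we have $A_e(z_e+\omega\Delta)=w\omega\Delta$ for $0\le\omega\le1$. Hence $v_n=z_e+\omega_n\Delta$, where
$$\omega_{n+1}=\Big(1-\frac{wb_n\lambda_n}{1+w\lambda_n}\Big)\omega_n.$$

In both cases $\|v_n-z_e\|^p\le\omega_n\|\Delta\|^p$ and $\|\Delta\|\le2$. Therefore
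$$\|v_n-z_e\|\le2\exp\Big(-\frac{w(\tau_n-\tau_N)}{2p}\Big),\qquad\operatorname{dist}(v_n,[z_{e-1},z_e])\le2w^{1/p}\le\frac\varepsilon2.\tag{2.8}$$

Step 4. Summation of the errors.

Let $N_e$ be the first $n$ with $\tau_n\ge t_e$, or $\infty$ if there is none. If $N_e$ is finite, then $\tau_{N_e}\le t_e+1$, and we put $d_e=\|x_{N_e}-z_e\|$. Thus $d_0=0$.

Suppose $N_{e-1}$ is finite, and use Step 3 with $N=N_{e-1}$. By (2.6) and (2.7),
$$\|x_n-v_n\|\le d_{e-1}+2\varepsilon_e,\qquad N_{e-1}\le n\le N_e.$$
If also $\tau_n\ge t_e/(e+1)$, then (2.6) and (2.8) give $\|x_n-z_e\|\le d_{e-1}+4\varepsilon_e$. In particular $d_e\le d_{e-1}+4\varepsilon_e$. Since $4\sum_{e\geq1}\varepsilon_e=\varepsilon/2$, this proves (a).

It also shows that each $x_n$ lies within $\varepsilon$ of a point $z$ of some segment $[z_{e-1},z_e]$. For $y\in\bigcap K_e$ we have $\|z-y\|\ge\|z_e-y\|\ge\|z_{e+1}-y\|\ge\cdots$, which proves (b). Finally, the intervals in (a) are successive and have length greater than one, so a clock tending to infinity visits all of them. $\square$

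We now construct two chains. The first turns a random variable into an independent copy of itself with almost no loss.

**Lemma 2.8.** *Let $\nu$ be a finitely supported probability measure on $\mathbb R$ with mean zero. Let $m_k$ be positive integers with $\sum(2m_k)^{-1/2}\le\delta<1$. Let $\Omega$ be the product probability space with independent coordinates $\xi_1,\iota_1,\xi_2,\iota_2,\dots$, where $\xi_k$ has law $\nu$ and $\iota_k$ is uniform on $\{1,\dots,m_k\}$. There is a chain in $L^p(\Omega)$, the same for all $1\le p<\infty$, which starts at $\xi_1$ and passes successively through points $c_k\xi_k$ with $1-\delta\le c_k\le1$. Moreover,*

(a) *each $R_e$ is Markov and positively homogeneous;*

(b) *$\bigcap K_e$ consists of the constants;*

(c) *for each $e$ and all sufficiently large $k$, $R_e(x+t\xi_k)=R_ex+t\xi_k$ for all $x$ and all real $t$.*

*Proof.* Step 1. The retractions.

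The chain is divided into stages. Fix the stage $k$ and write $m=m_k$. For $d=2,\dots,2m$, let
$$G=\{\xi_k\ne\xi_{k+1},\ 1\le d-\iota_k\le m\}.$$
On $G$, let $\sigma$ interchange $\xi_k$ and $\xi_{k+1}$ and replace $\iota_k$ by $d-\iota_k$. Off $G$, let $\sigma$ be the identity. Then $\sigma$ is a measure-preserving involution. Put
$$\chi=1_G\operatorname{sign}(\xi_{k+1}-\xi_k),\qquad x^s=\frac{x+x\circ\sigma}2,\qquad x^a=\frac{x-x\circ\sigma}2,$$
and define
$$R_{k,d}x=x^s+\chi\,(\chi x^a)_+,\qquad K_{k,d}=\{x:\chi x^a\ge0\}.$$
Thus $R_{k,d}$ averages the values at two paired points when they violate the inequality, and otherwise leaves them unchanged. It keeps $x^s$ and replaces the $\sigma$-invariant function $\chi x^a$ by its positive part. Hence it is a positively homogeneous sunny retraction onto $K_{k,d}$.

For $h=x-y$ we have
$$R_{k,d}x-R_{k,d}y=h^s+\kappa h^a=\frac{1+\kappa}2h+\frac{1-\kappa}2\,h\circ\sigma,$$
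where $\kappa$ is a measurable $\sigma$-invariant function with values in $[0,1]$. For fixed $\kappa$, the right side is a doubly stochastic operator applied to $h$. So $R_{k,d}$ is Markov.

Stage $k$ consists of $R_{k,2},\dots,R_{k,2m}$, followed by the conditional expectation $\mathbb E_k$ that integrates out $(\xi_k,\iota_k)$. Let $R_1,R_2,\dots$ list all stages in order. Then (a) holds. Property (c) holds because stage $k$ does not involve $\xi_{k+2},\xi_{k+3},\dots$. Constants are fixed by every $R_e$, and a function fixed by every $\mathbb E_k$ is constant by Kolmogorov's zero-one law. This proves (b).

Step 2. The points.

For $i,j\geq1$, let $\gamma(i,j)$ be the probability that the $i$th head precedes the $j$th tail in fair coin tossing. Put $\gamma(i,0)=0$ and $\gamma(0,j)=1$. Then $\gamma(i,j)+\gamma(j,i)=1$, and for $i,j\ge1$,
$$\gamma(i,j)=\frac{\gamma(i,j-1)+\gamma(i-1,j)}2,\qquad\gamma(i,j-1)\le\gamma(i,j)\le\gamma(i-1,j).$$
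For $1\le d\le2m$ and $1\le i\le m$, put
$$\theta_d(i)=\gamma\big(i,\min\{m,(d-i)_+\}\big),\qquad z_{k,d}=c_k\big((1-\theta_d(\iota_k))\xi_k+\theta_d(\iota_k)\xi_{k+1}\big),$$
where $c_1=1$ and the later $c_k$ are defined below. Then $z_{k,1}=c_k\xi_k$, and $\theta_d(i)$ is nondecreasing in $d$.

Use the involution belonging to $(k,d)$. At a point of $G$ with $\iota_k=i$, and with $j=d-i$, we have for every $d'$
$$2\chi z_{k,d'}^a=c_k\big(\theta_{d'}(i)+\theta_{d'}(j)-1\big)|\xi_{k+1}-\xi_k|.\tag{2.9}$$
For $d'=d-1$, the bracket equals $\gamma(i,j-1)-\gamma(i-1,j)\le0$. So $R_{k,d}$ averages the paired values of $z_{k,d-1}$. This replaces $\theta_{d-1}(i)$ by
$$\frac{\theta_{d-1}(i)+1-\theta_{d-1}(j)}2=\gamma(i,j)=\theta_d(i).$$
Off $G$ we have $z_{k,d}=z_{k,d-1}$. Hence $R_{k,d}z_{k,d-1}=z_{k,d}$.

Since $\nu$ has mean zero, $\mathbb E_kz_{k,2m}=c_{k+1}\xi_{k+1}$, where
$$\frac{c_{k+1}}{c_k}=\frac1m\sum_{i=1}^m\gamma(i,m)=\frac{\mathbb E\min\{H,m\}}m.$$
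Here $H$ is the number of heads before the $m$th tail. It has mean $m$ and variance $2m$. Therefore
$$1\ge\frac{c_{k+1}}{c_k}=1-\frac{\mathbb E|H-m|}{2m}\ge1-(2m)^{-1/2},$$
and $1-\delta\le c_k\le1$ for all $k$.

Step 3. Every constraint remains satisfied after it has been used.

The bracket in (2.9) is zero for $d'=d$ and nondecreasing in $d'$. Hence $z_{k,d'}\in K_{k,d}$ for $d'\ge d$.

Every point of stage $k+1$, including its initial point, has the form $z=c_{k+1}((1-\theta)\xi_{k+1}+\theta\xi_{k+2})$, where $\theta\in[0,1]$ depends only on $\iota_{k+1}$. On $G$ we then have
$$2\chi z^a=c_{k+1}(1-\theta)|\xi_{k+1}-\xi_k|\ge0.$$
Points of still later stages are $\sigma$-invariant. Thus all later points belong to $K_{k,d}$. Finally, all points from $c_{k+1}\xi_{k+1}$ onward are fixed by $\mathbb E_k$. This proves (2.4). $\square$

The second chain adapts the slow rotation of [3, 6] to $\ell_p$, with unit vector basis $\{\mathbf e_k\}$.

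**Lemma 2.9.** *Let $1<p<\infty$ and $0<\delta<1$. There is a chain in $\ell_p$ with $\bigcap K_e=\{0\}$ which starts at $\mathbf e_1$ and passes successively through points $c_k\mathbf e_k$ with $1-\delta\le c_k\le1$.*

*Proof.* At stage $k$, work in the plane spanned by $\mathbf e_k$ and $\mathbf e_{k+1}$. Choose distinct consecutive points $u_0=\mathbf e_k,u_1,\dots,u_m=\mathbf e_{k+1}$ on the positive quarter of its unit circle. For $1\le d\le m$, let $H_d$ be the closed half-plane bounded by $\mathbb Ru_d$ that does not contain $u_0$.

Consider the mapping which is the identity on $H_d$ and is $x\mapsto\langle x,Ju_d\rangle u_d$ on the opposite half-plane. Its two linear pieces have norm one and agree on $\mathbb Ru_d$. It is therefore a sunny nonexpansive retraction onto $H_d$. Extend it to $\ell_p$ by leaving the other coordinates unchanged. Stage $k$ consists of these $m$ retractions, followed by deletion of the $k$th coordinate.

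The $d$th retraction sends $u_{d-1}$ to $\kappa_du_d$, where $\kappa_d=\langle u_{d-1},Ju_d\rangle\in[0,1]$. We have
$$1-\kappa_d\le\langle u_d-u_{d-1},Ju_d-Ju_{d-1}\rangle,\qquad\sum_d\|u_d-u_{d-1}\|\le2.$$
Since $J$ is uniformly continuous on the circle, a sufficiently fine subdivision gives $\sum_d(1-\kappa_d)\le2^{-k}\delta$. This yields the bound on $c_k$.

After the $d$th retraction, the component of every later point in this plane is a nonnegative multiple of one of $u_d,\dots,u_m$, so it lies in $H_d$. After stage $k$, the $k$th coordinate remains zero. Thus (2.4) holds, and the coordinate deletions give $\bigcap K_e=\{0\}$. $\square$

## 3. MAIN RESULTS

Let $r_k(t)=\operatorname{sign}\sin(2^k\pi t)$ be the Rademacher functions. Each has norm one in every r.i. space.

**Theorem 3.1.** *Let $0<\varepsilon<1$. There are a conditional expectation $P$ and a positively homogeneous Markov sunny retraction $Q$ on $L^1[0,1]$ whose common fixed points are exactly the constants, and for which both (1.2) and (1.3) have the following properties.*

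(i) *Let $x_0=r_1$. For all parameters, every r.i. space $B$, every constant $c$ and every $n$,*
$$\|x_n\|_\infty\le1,\qquad\|x_n-c\|_B\ge1-\varepsilon.$$

(ii) *Let $x_0=r_1$ and let the parameters be nondegenerate. Then $x_n\rightharpoonup0$ in $L^p$ for $1\le p<\infty$, but no subsequence converges in measure. There are $n_1<n_2<\cdots$ with $\|x_{n_k}-r_{2k-1}\|_1\le\varepsilon$.*

(iii) *Fix the parameters and $1\le p<\infty$. The starting points for which the $L^p$ distance from $x_n$ to the constants is bounded away from zero form an open dense subset of $L^p[0,1]$.*

*Proof.* Step 1. Construction.

Apply Lemma 2.8 with $\nu$ uniform on $\{-1,1\}$ and $\delta=\varepsilon/2$. Then apply Lemma 2.7 with exponent one and error $\varepsilon/2$. The space $Y$ is $L^1(\Omega\times\{0,1,\dots\})$, where the last coordinate has law $(w_e)$. The mapping $P$ integrates out that coordinate. The mapping $Q$ is Markov, because a direct sum of doubly stochastic operators is doubly stochastic.

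Identify this probability space with $[0,1]$ so that $\xi_k=r_{2k-1}$. This is possible because the remaining coordinates form a nonatomic standard probability space, as do the even binary digits.

The resolvent $y=(I+\lambda A)^{-1}x$ is obtained by Picard iteration of $y=(x+\lambda PQPy)/(1+\lambda)$. It follows that every step of either algorithm is nonexpansive in every r.i. space, preserves order and integrals, is positively homogeneous, and commutes with the addition of constants.

Step 2. Proof of (i) and (ii).

Nonexpansiveness in $L^\infty$ gives $\|x_n\|_\infty\le1$. Since $\|c_k\xi_k-c\|_1\ge c_k\ge1-\varepsilon/2$, Lemma 2.7(b) gives $\|x_n-c\|_1\ge1-\varepsilon$. Lemma 2.3 completes the proof of (i).

For nondegenerate parameters, Lemma 2.6 shows that $\{x_n\}$ converges weakly in $L^2$ to a constant. This constant is $\int x_0=0$. The uniform bound gives weak convergence in every $L^p$, $p<\infty$. A subsequence converging in measure would converge to zero in $L^1$, contrary to (i). The last assertion of (ii) follows from Lemma 2.7 and $1-c_k\le\varepsilon/2$.

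Step 3. Proof of (iii).

For fixed $e_0$, the points $z_{\max\{e,e_0\}}$ form a chain for the same retractions. The weights in Lemma 2.7 do not depend on the chain. Hence the lower bound in (i) also holds when $x_0=c_k\xi_k$, and by homogeneity when $x_0=\xi_k$.

Let $D(x_0)$ be the limit of the nonincreasing $L^p$ distances from $x_n$ to the constants. The function $D$ is 1-Lipschitz, so $\{D>0\}$ is open.

Suppose $D(x_0)=0$, and let $t>0$. Choose $N$ and a constant $c$ with $\|x_N-c\|_p<(1-\varepsilon)t/3$. The function $R_e(x+t\xi_k)-R_ex-t\xi_k$ is always bounded by $2t$, and by Lemma 2.8(c) it vanishes for fixed $e$ and large $k$. Therefore
$$\delta_k:=\sup_x\|Q(x+t\xi_k)-Qx-t\xi_k\|_p\to0.$$
Also $P\xi_k=\xi_k$, so $\|A(x+t\xi_k)-Ax\|_p\le\delta_k$. Thus each step of either algorithm commutes with the addition of $t\xi_k$ up to an error $\delta_k$.

Let $\{x_n'\}$ start from $x_0+t\xi_k$. For large $k$,
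$$\|x_N'-(c+t\xi_k)\|_p\le\|x_N-c\|_p+N\delta_k<2(1-\varepsilon)t/3.$$
The orbit started at time $N$ from $c+t\xi_k$ stays at distance at least $(1-\varepsilon)t$ from the constants. Hence $D(x_0+t\xi_k)\ge(1-\varepsilon)t/3>0$. Since $t$ is arbitrary, (iii) follows. $\square$

Alspach's mapping acts on the set $\{f:0\le f\le2,\ \int f=1\}$, and its $k$th iterate at the constant function $1$ is $1+r_k$. Started from $1+r_1$, the algorithms of Theorem 3.1 stay in this set. For nondegenerate parameters they pass within $\varepsilon$, in $L^1$, of every second point of that orbit.

**Theorem 3.2.** *Let $B$ be $L^p[0,1]$ or $\ell_p$, where $1<p<\infty$. Let $f_k\rightharpoonup f$ in $B$, and let $\varepsilon>0$. There are a subsequence $\{f_{j_k}\}$, a point $x_0$, and sunny nonexpansive retractions $P,Q$ of $B$ fixing $f$, with $P$ affine, such that the following holds. For all nondegenerate parameters, the sequence generated from $x_0$ by (1.2) or (1.3) converges weakly to $f$, and there are $n_1<n_2<\cdots$ with*
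$$\|x_{n_k}-f_{j_k}\|\le\varepsilon\qquad\text{for all }k.$$

*Proof.* After translating and rescaling, assume $f=0$ and $\|f_k\|\le1/2$. Put $\delta=\min\{\varepsilon/8,1/10\}$, and fix integers $m_k$ as in Lemma 2.8. In Steps 1 and 2 we take $B=L^p[0,1]$.

Step 1. Separation of the concentrated part.

By Lemma 2.4, we may pass to a subsequence and write $f_k=g_k+h_k$, where the $h_k$ have disjoint supports and the $|g_k|^p$ are uniformly integrable. Since $p>1$, we have $h_k\rightharpoonup0$, and so $g_k\rightharpoonup0$. We may also assume that $\|h_k\|\to\rho$, that $|\|h_k\|-\rho|\le\delta$, and that every $h_k$ is nonzero if $\rho>0$.

After discarding finitely many terms, the union $E$ of the supports of the $h_k$ has arbitrarily small measure. We can therefore choose a set $G$ of positive measure, disjoint from $E$, such that $Z=[0,1]\setminus(E\cup G)$ has positive measure and $\|g_k1_{E\cup G}\|\le\delta$ for all $k$.

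Step 2. Approximation of the remaining part by independent variables.

This step is a form of the subsequence principle of Berkes and Péter [19]. By truncation and rounding, there are a finite set $\Lambda\subset\mathbb R$ and functions $g_k':Z\to\Lambda$ with $\|g_k-g_k'\|_{L^p(Z)}\le\delta$. Pass to a subsequence such that $1_{\{g_k'=s\}}\rightharpoonup\pi_s$ in $L^p(Z)$ for every $s\in\Lambda$. The function $b=\sum s\pi_s$ is the weak limit of $g_k'-g_k$, so $\|b\|_{L^p(Z)}\le\delta$.

Choose $\eta>0$ with $\operatorname{diam}(\Lambda)(2\eta\,\#\Lambda)^{1/p}\le\delta$. Partition $Z$, up to a null set, into finitely many sets $Z_l$ of positive measure on which each $\pi_s$ varies by at most $\eta$. Let $\nu_l(s)$ be the average of $\pi_s$ over $Z_l$. Then $\nu_l$ is a probability measure on $\Lambda$, and its mean $\bar b_l$ is the average of $b$ over $Z_l$. By Jensen's inequality, $\|\sum\bar b_l1_{Z_l}\|\le\delta$.

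We construct successively finer finite partitions $\mathcal P_k$ of $Z$, starting from $\mathcal P_1=\{Z_l\}$ and ignoring null sets. Given $\mathcal P_k$, choose $j_k>j_{k-1}$ so large that
$$\big||C\cap\{g_{j_k}'=s\}|-\nu_l(s)|C|\big|\le2\eta|C|$$
for all $s\in\Lambda$ and all $C\in\mathcal P_k$, where $C\subset Z_l$. Redistribute the excess in each level set within $C$. This changes $g'_{j_k}$ on a set of measure at most $2\eta\,\#\Lambda$ and produces $\zeta_k:Z\to\Lambda$ with
$$|C\cap\{\zeta_k=s\}|=\nu_l(s)|C|,\qquad\|\zeta_k-g'_{j_k}\|\le\delta.$$
Cut each set $C\cap\{\zeta_k=s\}$ into $m_k$ pieces of equal measure, labelled by $\iota_k$. These pieces form $\mathcal P_{k+1}$.

Put $\xi_k=\zeta_k-\bar b_l$ on $Z_l$. Under the normalized measure on $Z_l$, the variables $\xi_1,\iota_1,\xi_2,\iota_2,\dots$ have the joint law of the coordinates of a space $\Omega_l$ from Lemma 2.8. Give $\Omega_l$ total mass $|Z_l|$, and let $X$ be the $\ell_p$-sum of $\ell_p$ and the spaces $L^p(\Omega_l)$. Omit the summand $\ell_p$ if $\rho=0$.

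Composition with these variables, together with $\mathbf e_k\mapsto h_{j_k}/\|h_{j_k}\|$, defines a linear isometry $V:X\to B$ whose values vanish on $G$. Let $y_k\in X$ have component $\rho\mathbf e_k$ in $\ell_p$ and component $\xi_k$ in each $L^p(\Omega_l)$. Adding the five errors above gives
$$\|Vy_k-f_{j_k}\|\le5\delta.\tag{3.1}$$

If $B=\ell_p$, the gliding hump argument gives (3.1) directly, with $X=\ell_p$, $y_k=\rho\mathbf e_k$ for some $\rho\geq0$, and disjointly supported unit vectors $V\mathbf e_k$. By thinning the subsequence, we leave an infinite set $G$ of coordinates unused.

Step 3. Construction of the retractions.

By (3.1), $\|y_k\|\le1$. Combine the chains of Lemmas 2.8 and 2.9 as follows: perform stage 1 in each summand in turn, then stage 2 in each summand, and so on. Each retraction acts as the identity on the other summands. Every constraint concerns one summand only, so the result is a chain in $X$. It starts at $y_1$ and passes successively within $\delta$ of each $y_k$.

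Apply Lemma 2.7 with error $\delta$. For nondegenerate parameters, the orbit of $y_1$ in $Y$ passes successively within $2\delta$ of each $y_k$. The space $Y$ is an $L^p$ space, so by Lemma 2.6 this orbit converges weakly to a point of $\bigcap K_e$. That point is zero in the summand $\ell_p$ and constant on each $\Omega_l$. Both $P$ and $Q$ preserve the functionals $y\mapsto\sum_ew_e\int_{\Omega_l}y_e$, which vanish at the starting point. Hence the weak limit is zero.

Split $G$ into disjoint sets $G_1,G_2,\dots$, each of positive measure, or each infinite if $B=\ell_p$. The functions supported in $G_e$ form a space isometric to $B$. Thus there are linear isometries $V_e:X\to B$ with values supported in $G_e$. Define a linear isometry $U:Y\to B$ by
$$U\big((v_e)_{e\ge0}\big)=w_0^{1/p}Vv_0+\sum_{e\ge1}w_e^{1/p}V_ev_e.$$
For $v\in X$ with $\|v\|\le1$, we have $\|Uv-Vv\|\le2(1-w_0)^{1/p}\le\delta$.

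By Lemma 2.5, there is a norm-one projection $\Pi$ of $B$ onto $U(Y)$. Take the retractions $UPU^{-1}\Pi$ and $UQU^{-1}\Pi$, and put $x_0=Uy_1$. The resulting orbit is the image under $U$ of the orbit in $Y$. It is weakly null, and by (3.1) it passes successively within $8\delta\le\varepsilon$ of each $f_{j_k}$. $\square$

**Corollary 3.3.** *Let $1<p<\infty$ and $0<\varepsilon<1$. Suppose that a Banach space $B$ admits a norm-one projection onto a linearly isometric copy of $\ell_p$. Then there are sunny nonexpansive retractions $P,Q$ of $B$ with $Fix(P)\cap Fix(Q)=\{0\}$, and a unit vector $x_0$, such that (1.2) and (1.3) satisfy $\|x_n\|\ge1-\varepsilon$ for all parameters and all $n$. For nondegenerate parameters, $x_n\rightharpoonup0$.*

*Proof.* Apply Lemmas 2.9 and 2.7 with error $\varepsilon/2$, and then Lemma 2.6. The space $Y$ is isometric to $\ell_p$, so we may compose its retractions with the given projection. $\square$

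Corollary 3.3 applies to every infinite-dimensional $L^p(\mu)$, $1<p<\infty$, and to the Schatten class $S_p$ through its diagonal. For $p\ge2$, the operators $T=I$, $S=0$ and $M=A$ on $L^p(\mu)$ satisfy the hypotheses of [2, Theorem 3.1]. Thus weak convergence in that theorem cannot be replaced by norm convergence in any of these $L^p$ spaces. In $L^p[0,1]$ it cannot be replaced by convergence in measure either.

The retractions of Lemma 2.9 depend on $p$. The next result shows that the Markov construction of Theorem 3.1 has no counterpart for counting measure.

**Proposition 3.4.** *Let $P,Q$ be sunny nonexpansive retractions of $\ell_p$, $1<p<\infty$, with a common fixed point. Suppose that each difference $Px-Py$ or $Qx-Qy$ is obtained from $x-y$ by a matrix whose absolute row and column sums are at most one. Then (1.2) converges in norm for all nondegenerate parameters.*

*Proof.* Let $z$ be the weak limit given by Lemma 2.6, and put $y_n=x_n-z$. Then $y_{n+1}$ is obtained from $y_n$ by such a matrix. Hence the sum of the $k$ largest entries of $|y_n|$ is nonincreasing in $n$. The $k$th largest entry therefore converges to some $s_k\le k^{-1/p}\|y_0\|_p$.

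If $s_1>0$, choose $k$ with $s_k>s_{k+1}$. Since $\|y_{n+1}-y_n\|_\infty\to0$, the set of positions of the $k$ largest entries is eventually constant. This contradicts $y_n\rightharpoonup0$. Hence $\|y_n\|_\infty\to0$.

Write $y_0=y'+y''$ with $y'$ finitely supported and $\|y''\|_p\le\delta$. Products of our matrices have norm at most one on $\ell_1$ and on $\ell_p$. Hölder's inequality gives
$$\|y_n\|_p^p\le\|y_n\|_\infty^{p-1}\|y'\|_1+\|y_0\|_p^{p-1}\delta.$$
Let $n\to\infty$ and then $\delta\to0$. $\square$

We close with an application in $H=L^2[0,1]$. There the retractions of Theorem 3.1 are metric projections. Hence the convex function
$$\Phi(x)=\tfrac12\|x-Px\|_2^2+\tfrac12\operatorname{dist}\big(Px,Fix(Q)\big)^2$$
has the Lipschitz gradient $A=I-PQP$, and its minimizers are the constants.

**Theorem 3.5.** *Let $P,Q$ and $\varepsilon$ be as constructed in Theorem 3.1, and let $x_0=r_1$.*

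(a) *The alternating projections $(PQ)^nx_0$ converge weakly to zero, but neither they nor their Cesàro means converge in measure.*

(b) *The gradient flow $u'=-\nabla\Phi(u)$ preserves order and integrals. Its trajectory from $x_0$ converges weakly to zero, although $\|u(t)\|_\infty\le1$ and $\|u(t)\|_1\ge1-\varepsilon$ for all $t\ge0$.*

(c) *Consider the equilibrium problem on $H$ with bifunction $F(x,y)=\Phi(y)-\Phi(x)$. Let $x_{n+1}=(1-b_n)x_n+b_nv_n$, where*
$$\langle y-v_n,v_n-x_n\rangle+\lambda_nF(v_n,y)\ge0\qquad\text{for all }y\in H,$$
*with $0\le b_n\le1$, $0<\lambda_n\le1$ and $\sum b_n\lambda_n=\infty$. Then $\{x_n\}$ converges weakly to the solution zero, and no subsequence converges in measure.*

*Proof.* For (a), let $(a_n,b_n)$ alternate between $(0,1)$ and $(1,0)$. Then $x_{2n}=(PQ)^nx_0$ and $\tau_{2n}=n$. The assertions about the iterates follow from Theorem 3.1. By Lemma 2.7(a),
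$$\|(PQ)^nx_0-z_e\|_1\le\varepsilon/2\qquad\text{for }t_e/(e+1)\le n<t_e.$$
Since $\|z_e\|_1\ge1-\varepsilon/2$, the mean over $0\le n<t_e$ has $L^1$ norm at least $1-\varepsilon-o(1)$ as $e\to\infty$. The means are uniformly bounded and weakly null, so they cannot converge in measure.

For (b), we have $u(t)=\lim_n(I+(t/n)A)^{-n}u(0)$. Preservation of order and integrals, and the bounds of Theorem 3.1(i), pass to this limit. By Bruck's theorem [20], a gradient flow of a continuous convex function with minimizers converges weakly to a minimizer. Here that minimizer is a constant with integral zero.

For (c), the defining inequality says that $v_n=(I+\lambda_nA)^{-1}x_n$. The method is therefore (1.3), and Theorem 3.1(ii) applies. $\square$
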